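\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{pn}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{tm}{Theorem}
\newtheorem{cy}{Corollary}
\newcommand{\cH}{\mathcal H}
\newcommand{\bH}{\bar{\mathcal H}}

\title{Joint spiking probabilities in loglinear point process models:\\
A short proof by thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synchrony among neurons is often assessed by cutting time into short bins
and fitting loglinear models to the resulting binary data. Kass, Kelly and
Loh (2011) gave this practice a continuous-time basis. Their main theorem
says that, given the binned past, $k$ neurons all fire in a bin of width
$\delta$ with a probability that factors, up to $O(\delta^{k+1})$, into
$\delta^k$, the individual intensities, and a history-free sum over set
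partitions. Their proof integrates over the positions of all earlier spikes
and is written out for two neurons. We give a short proof for any number of
neurons. We generate the process by thinning Poisson proposals and count the
spikes proposed in a single bin. More than $k$ are negligible, by Markov's
inequality, and exactly $k$ can make all $k$ neurons fire only by forming a
partition. The same count proves the companion theorem on trial-averaged
probabilities.
\end{abstract}

\section{Introduction}\label{sec:intro}

Multielectrode recordings show many neurons firing side by side, and a
recurring question is whether their spikes coincide more often than their
firing rates would predict. The data are usually analyzed in discrete time,
where loglinear models describe dependence of any order [cf.\ Kelly and Kass
(2012)]. The firing of a single neuron, on the other hand, is most naturally
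described in continuous time, by an intensity that depends on the stimulus
and on past spikes.

Kass, Kelly and Loh (2011), hereafter KKL, connected the two descriptions.
They introduced a family of marked point processes, indexed by the bin width
$\delta$, in which a synchronous event involving $k$ neurons has intensity of
order $\delta^{k-1}$. Their main result, Theorem~3 of that paper, expands the
joint spiking probabilities of this family and shows that the loglinear
interaction terms are asymptotically free of spiking history. Their Theorem~1
is a counterpart for \textit{marginal}, or trial-averaged, probabilities. The
two results are proved by separate calculations with iterated integrals over
the whole spiking record, each carried out for two neurons. We know of no
other proof. In this paper we obtain both, for any number of neurons, from
one counting argument inside one bin.

Our tool is thinning, which is due to Lewis and Shedler (1979) and, for
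history-dependent intensities, to Ogata (1981). Its use in proofs is well
established [e.g., Br\'emaud and Massouli\'e (1996), Hillairet and
R\'eveillac (2023)], and Ba (2011) used it to simulate spike trains with
simultaneous events. Assigning an independent Poisson process to each subset
of the neurons is the construction of Holgate (1964), as extended by Johnson
and Goodman (2009). The tail estimate below is the usual exponential bound of
Chernoff (1952). The theorems belong to KKL; our contribution is the way
these standard devices are combined to prove them.

\subsection{A motivating example}

Suppose three neurons all fire in one bin. They may do so in three separate
events, in one synchronous pair and one lone spike, or in one synchronous
triple. An event involving $j$ neurons occurs in the bin with probability of
order $\delta^j$, so each of these patterns has order $\delta^3$. Any other
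pattern spends at least four spikes and should have order at most $\delta^4$.
This suggests the coefficient
\[
1+\gamma_{\{1,2\}}+\gamma_{\{1,3\}}+\gamma_{\{2,3\}}+\gamma_{\{1,2,3\}},
\]
with one term for each partition of $\{1,2,3\}$, where $\gamma_B$ measures
the synchrony of the group $B$. The obstacle to making this a proof is that
each event changes the intensity of later ones. Thinning removes the
obstacle, because it lets us count independent proposals in place of
dependent events.

\subsection{Overview of approach}

We observe neurons $1,\ldots,\nu$ on $[0,T)$, which is divided into bins
$[t_m,t_m+\delta)$ with $t_m=m\delta$. Here $T$ is a multiple of $\delta$,
and $\delta\le1$. Throughout, $A$ is a set of $k\ge1$ neurons, $\Pi(A)$ is
the set of unordered partitions of $A$ into nonempty blocks, and
\[
P^A(t_m)=P\bigl(\text{every neuron in $A$ fires in }[t_m,t_m+\delta)\bigr).
\]
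Conditional versions are written $P^A(t_m\mid\cdot)$. The constants in
$O(\cdot)$ never depend on $\delta$, on $m$ or on the history.

Section~\ref{sec:process} describes thinning and states a lemma that
expresses $P^A$, given the exact past, as a sum over $\Pi(A)$.
Section~\ref{sec:marginal} treats the marginal case, in which only one
partition contributes. Section~\ref{sec:conditional} treats the main,
conditional case, in which each term of the sum factors.
Section~\ref{sec:discussion} contains some discussion. The lemma and both
theorems are proved in the Appendix.

\section{A marked point process framework}\label{sec:process}

An event is a pair $(s,B)$, whose mark $B$ is the nonempty set of neurons
that fire together at time $s$. The history $\cH_t$ lists, in order, the
events before time $t$. The law of the process is specified by the
conditional intensity $\lambda(t,B\mid\cH_t)$, the hazard for the next event
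to occur at time $t$ with mark $B$. The only fact we need about such
processes is the following [Ogata (1981); see also Daley and Vere-Jones
(2003), Section~7.5].

\begin{pn}[Thinning]\label{pn:thin}
Suppose $\lambda(t,B\mid\cH_t)\le r_B$ for positive constants $r_B$. For each
mark $B$, independently, generate proposals $(s,B)$ at the times of a Poisson
process of rate $r_B$. Examine all proposals in order of time and, using a
fresh uniform random variable for each, keep $(s,B)$ with probability
$\lambda(s,B\mid\cH_s)/r_B$, where $\cH_s$ lists the proposals kept before
$s$. The kept proposals form a marked point process with conditional
intensity $\lambda$.
\end{pn}

Indeed, until the next proposal is kept the history has a fixed value $h$,
and the proposals that pass the test against $h$ form independent Poisson
processes with rates $\lambda(s,B\mid h)$. The first of them has the required
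hazard.

Both models considered below satisfy
\begin{equation}\label{eq:sparse}
\lambda(t,B\mid\cH_t)=\delta^{|B|-1}g(t,B\mid\cH_t),\qquad 0\le g\le M,
\end{equation}
for a constant $M>0$ that does not depend on $\delta$. This bound alone
determines the leading term of the joint spiking probability.

\begin{lm}\label{lm:bin}
Suppose \eqref{eq:sparse} holds. Then
\begin{equation}\label{eq:bin}
P^A(t_m\mid\cH_{t_m})=\delta^k\sum_{\pi\in\Pi(A)}G_\pi+O(\delta^{k+1}),
\end{equation}
where
\begin{equation}\label{eq:G}
G_\pi=E_U\prod_{B\in\pi}
g\bigl(U_B,B\bigm|\cH_{t_m}\cup\{(U_C,C):C\in\pi,\ U_C<U_B\}\bigr)
\end{equation}
and $E_U$ averages over independent times $U_B$, $B\in\pi$, each uniform on
$[t_m,t_m+\delta)$. The constant in the error depends only on $M$ and $\nu$.
\end{lm}

\section{Theoretical results: Marginal methods}\label{sec:marginal}

In this section the process does not depend on $\delta$ and has no exactly
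synchronous spikes. Every mark is a single neuron, and we write $i$ for
$\{i\}$. Let $\theta>0$ be the refractory period and put
$K=\lceil T/\theta\rceil$. We assume the following.

\medskip\noindent\textit{Condition} (I). We have $\lambda(t,i\mid\cH_t)=0$
whenever $\cH_t$ contains an event $(s,i)$ with $t-s\le\theta$.

\medskip\noindent\textit{Condition} (II). For $0\le n<\nu K$ and all neurons
$i,i_1,\ldots,i_n$, the function
$\lambda(t,i\mid\{(s_1,i_1),\ldots,(s_n,i_n)\})$ is continuously
differentiable on the simplex $0\le s_1\le\cdots\le s_n\le t\le T$.

\begin{tm}[KKL, Theorem 1]\label{tm:marginal}
Assume \textup{(I)} and \textup{(II)}, and let $t_m\to t\in[0,T)$ as
$\delta\to0$. Then
\begin{equation}\label{eq:marginal}
\lim_{\delta\to0}\delta^{-k}P^A(t_m)
=E\Biggl[\frac1{k!}\sum_{(j_1,\ldots,j_k)}\prod_{l=1}^k
\lambda\bigl(t,j_l\bigm|\cH_t\cup\{(t,j_1),\ldots,(t,j_{l-1})\}\bigr)\Biggr],
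\end{equation}
where the sum runs over the orderings of $A$.
\end{tm}

Events with tied times are taken in the order listed. By (II), the resulting
values agree with the one-sided limits used by KKL. We have corrected two
slips in their printed statement. Their product has the index $k$ in place of
$l$, and their Condition (II) has the two-neuron range $n<2K$. For larger
$\nu$ that range would leave some of the intensities in \eqref{eq:marginal}
unconstrained.

\section{Theoretical results: Conditional methods}\label{sec:conditional}

We now allow every mark. Let $\cH^i_t$ be the set of spike times of neuron
$i$ before $t$, synchronous or not. The model of KKL is
\begin{equation}\label{eq:model}
\lambda(t,B\mid\cH_t)=\delta^{|B|-1}\gamma_B(t)
\prod_{i\in B}\lambda^i(t\mid\cH^i_t),
\end{equation}
where $\gamma_B\ge0$ depends only on time and $\gamma_{\{i\}}\equiv1$. With
$\theta$ and $K$ as before, the individual intensities satisfy two
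conditions.

\medskip\noindent\textit{Condition} (III). We have
$\lambda^i(t\mid\cH^i_t)=0$ whenever $t-s\le\theta$ for some $s\in\cH^i_t$.

\medskip\noindent\textit{Condition} (IV). For $0\le n<K$, the function
$\lambda^i(t\mid\{s_1,\ldots,s_n\})$ is continuously differentiable on the
simplex $0\le s_1\le\cdots\le s_n\le t\le T$.

\medskip
The binned history $\bH^i_{t_m}$ is obtained from $\cH^i_{t_m}$ by moving
each spike to the left endpoint of its bin, and
$\bH_{t_m}=(\bH^1_{t_m},\ldots,\bH^\nu_{t_m})$.

\begin{tm}[KKL, Theorem 3]\label{tm:main}
Assume \eqref{eq:model}, \textup{(III)} and \textup{(IV)}, and let each
$\gamma_B$ be Lipschitz on $[0,T]$. Then, for $\delta<\theta$, uniformly over
the bins and over the binned histories of positive probability,
\begin{equation}\label{eq:main}
P^A(t_m\mid\bH_{t_m})=\delta^k
\Biggl\{\sum_{\pi\in\Pi(A)}\prod_{B\in\pi}\gamma_B(t_m)\Biggr\}
\prod_{i\in A}\lambda^i(t_m\mid\bH^i_{t_m})+O(\delta^{k+1}).
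\end{equation}
If the $\gamma_B$ are only bounded and measurable, the same holds with
$\gamma_B(t_m)$ replaced by its bin average
$\bar\gamma_B=\delta^{-1}\int_{t_m}^{t_m+\delta}\gamma_B(u)\,du$.
\end{tm}

The Lipschitz condition spells out the standing assumption of KKL that all
effects are smooth in time, which they do not restate for $\gamma_B$ in their
theorem. Some such condition is needed for \eqref{eq:main}, since altering
$\gamma_B$ at the countably many possible grid points changes the right-hand
side but not the process.

For $k=1$, Theorem~\ref{tm:main} gives
$P^{\{i\}}(t_m\mid\bH_{t_m})=\delta\lambda^i(t_m\mid\bH^i_{t_m})+O(\delta^2)$.
Averaging over the histories of the other neurons and substituting in
\eqref{eq:main}, we obtain the loglinear form.

\begin{cy}
Under the assumptions for \eqref{eq:main},
\[
P^A(t_m\mid\bH_{t_m})=
\Biggl\{\sum_{\pi\in\Pi(A)}\prod_{B\in\pi}\gamma_B(t_m)\Biggr\}
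\prod_{i\in A}P^{\{i\}}(t_m\mid\bH^i_{t_m})+O(\delta^{k+1}).
\]
\end{cy}

The factor in braces does not involve the history. For $A=\{1,2\}$ it is
$1+\gamma_{\{1,2\}}(t_m)$, the excess synchrony coefficient $\zeta(t_m)$ of
KKL.

\section{Discussion}\label{sec:discussion}

We have derived the marginal and conditional expansions from one lemma,
without a likelihood, a sum over past configurations or an induction on the
number of neurons. The argument also separates the roles of the assumptions.
The bound \eqref{eq:sparse} produces the sum over partitions. Dependence of
each intensity on its own neuron's history makes each term factor.
Refractoriness and smoothness serve only to bound the intensities and to
round times to the grid.

The constant in our error bound is crude, and we do not suggest using it to
choose a bin width. We have also not treated the two-neuron lagged variants
given by KKL as their Theorems 2 and 4.

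\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lm:bin}]
Apply Proposition~\ref{pn:thin} with $r_B=M\delta^{|B|-1}$, so that a
proposal is kept with probability $g/M$. Condition on $\cH_{t_m}$, which is
independent of the proposals in the bin and of their uniform variables. The
numbers $n_B$ of proposals in the bin with mark $B$ are independent Poisson
variables with means $M\delta^{|B|}$. Let $Z=\sum_B|B|\,n_B$ be the number of
spikes proposed. By Markov's inequality,
\[
P(Z>k)\le\delta^{k+1}E\,\delta^{-Z}
=\delta^{k+1}\prod_B\exp\bigl\{M\delta^{|B|}(\delta^{-|B|}-1)\bigr\}
\le e^{2^\nu M}\delta^{k+1}.
\]
When $Z\le k$ there is no spike to spare: all $k$ neurons of $A$ fire if and
only if the proposed marks are the blocks of some $\pi\in\Pi(A)$, once each,
and every proposal is kept. The proposed marks are exactly the blocks of
$\pi$ with probability
\[
\exp\Bigl\{-M\sum_B\delta^{|B|}\Bigr\}\prod_{B\in\pi}M\delta^{|B|}
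=M^{|\pi|}\delta^k\{1+O(\delta)\}.
\]
Given this, their times are independent and uniform on the bin. Multiplying
the successive probabilities of keeping them shows that all are kept with
probability $G_\pi/M^{|\pi|}$. Summing over $\pi$ gives \eqref{eq:bin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:marginal}]
In a history built from events of positive intensity, (I) allows each neuron
at most $K$ spikes, and a $K$th spike falls at or after
$(K-1)\theta\ge T-\theta$ and silences the neuron. We may therefore set
$\lambda=0$ on all histories with at least $\nu K$ events without changing
either side of \eqref{eq:marginal}. By (II), on finitely many compact convex
sets, $\lambda$ is then bounded and Lipschitz in its time arguments. Thus
\eqref{eq:sparse} holds with $g=\lambda$ on single neurons and $g=0$ on
larger marks.

Only the partition into singletons contributes to \eqref{eq:bin}. The $k!$
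orders of its times $U_B$ are equally likely, and given the order we may
replace each $U_B$ by $t_m$ at a cost of $O(\delta)$. Writing $F(t,\cH_t)$
for the expression in brackets in \eqref{eq:marginal}, we get
\[
\delta^{-k}P^A(t_m)=E\,F(t_m,\cH_{t_m})+O(\delta).
\]
Almost surely there are finitely many events and none at $t$. Hence
$\cH_{t_m}=\cH_t$ for all small $\delta$, and
$F(t_m,\cH_{t_m})\to F(t,\cH_t)$ by continuity. Bounded convergence gives
\eqref{eq:marginal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
By (III), a $K$th spike of neuron $i$ falls at or after $T-\theta$ and
silences the neuron. Its binned time exceeds $T-\theta-\delta\ge t_m-\theta$,
so it also makes $\lambda^i(t_m\mid\bH^i_{t_m})$ vanish. We may therefore set
$\lambda^i=0$ on all histories with at least $K$ spikes. By (IV), each
$\lambda^i$ is then bounded and Lipschitz in its time arguments, and
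\eqref{eq:sparse} holds. Since $\delta<\theta$, binning merges no two spikes
of a neuron, and it moves each by less than $\delta$. Hence
\begin{equation}\label{eq:round}
\lambda^i(u\mid\cH^i_{t_m})=\lambda^i(t_m\mid\bH^i_{t_m})+O(\delta)
\qquad\forall u\in[t_m,t_m+\delta).
\end{equation}

The blocks of a partition are disjoint, so the events $(U_C,C)$ added in
\eqref{eq:G} do not enter the history of any neuron in $B$. By
\eqref{eq:model}, \eqref{eq:round} and the independence of the $U_B$,
\[
G_\pi=E_U\prod_{B\in\pi}\Bigl\{\gamma_B(U_B)
\prod_{i\in B}\lambda^i(U_B\mid\cH^i_{t_m})\Bigr\}
=\prod_{B\in\pi}\bar\gamma_B\,\prod_{i\in A}\lambda^i(t_m\mid\bH^i_{t_m})
+O(\delta).
\]
Substitute this in \eqref{eq:bin}. The leading term is a function of
$\bH_{t_m}$ and the error is uniform, so taking the conditional expectation
given $\bH_{t_m}$ proves the assertion with bin averages. For Lipschitz
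$\gamma_B$ we have $\bar\gamma_B=\gamma_B(t_m)+O(\delta)$, which gives
\eqref{eq:main}.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}\small

\item \textsc{Ba, D. E.} (2011). Algorithms and inference for
simultaneous-event multivariate point-process, with applications to neural
data. Ph.D. thesis, Massachusetts Institute of Technology.

\item \textsc{Br\'emaud, P.} and \textsc{Massouli\'e, L.} (1996). Stability
of nonlinear Hawkes processes. \textit{Ann. Probab.} \textbf{24} 1563--1588.

\item \textsc{Chernoff, H.} (1952). A measure of asymptotic efficiency for
tests of a hypothesis based on the sum of observations. \textit{Ann. Math.
Statist.} \textbf{23} 493--507.

\item \textsc{Daley, D. J.} and \textsc{Vere-Jones, D.} (2003). \textit{An
Introduction to the Theory of Point Processes, Vol.~I}, 2nd ed. Springer,
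New York.

\item \textsc{Hillairet, C.} and \textsc{R\'eveillac, A.} (2023). Explicit
correlations for the Hawkes processes. arXiv:2304.02376.

\item \textsc{Holgate, P.} (1964). Estimation for the bivariate Poisson
distribution. \textit{Biometrika} \textbf{51} 241--245.

\item \textsc{Johnson, D. H.} and \textsc{Goodman, I. N.} (2009). Jointly
Poisson processes. arXiv:0911.2524.

\item \textsc{Kass, R. E.}, \textsc{Kelly, R. C.} and \textsc{Loh, W.-L.}
(2011). Assessment of synchrony in multiple neural spike trains using
loglinear point process models. \textit{Ann. Appl. Stat.} \textbf{5}
1262--1292.

\item \textsc{Kelly, R. C.} and \textsc{Kass, R. E.} (2012). A framework for
evaluating pairwise and multiway synchrony among stimulus-driven neurons.
\textit{Neural Comput.} \textbf{24} 2007--2032.

\item \textsc{Lewis, P. A. W.} and \textsc{Shedler, G. S.} (1979). Simulation
of nonhomogeneous Poisson processes by thinning. \textit{Naval Res. Logist.
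Quart.} \textbf{26} 403--413.

\item \textsc{Ogata, Y.} (1981). On Lewis' simulation method for point
processes. \textit{IEEE Trans. Inform. Theory} \textbf{27} 23--31.

\end{list}

\end{document}
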